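\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Riesz Representers in Debiased Machine Learning:\\ Short Proofs of Identification and Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Cheng, and Fang (2026) show that the Riesz representer of debiased machine learning is identified under coercivity, that it optimizes a quadratic functional, and that penalized sieve regression estimates it at an explicit rate. We give short, self-contained proofs of these results under the original hypotheses. Identification follows from square linear systems and one use of the parallelogram law. The Lax--Milgram theorem is not invoked, nor are the projection, representation, and fixed point theorems behind it. The rates, for known and estimated parameter spaces alike, follow from one exact expansion and one use of Markov's inequality. The argument also shows that several hypotheses are superfluous and finds the rate when the condition on the estimated parameter space fails.
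\end{abstract}

\begin{center}
{\sc Keywords:} Riesz representer, Riesz regression, Lax--Milgram theorem, sieve estimation
\end{center}

\section{Introduction}

Automatic debiased machine learning (DML) protects a moment condition against errors in a first step $\gamma_0$ by adding a correction term. This term involves a second unknown function $\alpha_0$, the Riesz representer \citep{CEINR,CNS}, which can be learned by optimizing a quadratic criterion \citep{CNQS}. \citet{CCF}, henceforth CCF, provide a theory of $\alpha_0$ that covers endogenous and shape constrained first steps. Their Theorems 3.1 and 3.2 identify and characterize $\alpha_0$, and are obtained by citing the theorem of \citet{LM} and its variational form. Their Theorems 3.3 and 3.4 give convergence rates, and are obtained by two peeling arguments that run to thirty numbered equations. We reprove all four theorems at full strength.

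Our first contribution is a direct proof of identification. Coercivity makes any finite number of the identifying equations solvable, with a bound on the solution that does not depend on the equations chosen. Choose the equations so that the smallest norm of a solution is nearly as large as possible. The parallelogram law then confines the nearly smallest solutions to a set of small diameter, and any further equation still has a solution in that set. These sets shrink to $\alpha_0$. The characterization of $\alpha_0$ then takes one line.

Our second contribution is a single short proof of both rate theorems. CCF bound the population criterion from above and below around $\alpha_0$, split the cross terms, and transfer the bounds to a point of the sieve. They then rework the argument for an estimated sieve. We instead expand the criterion once, at the estimated nuisance parameter and around a point that is already feasible for the estimator. The expansion is exact, and dividing the resulting inequality by the squared error finishes the proof. As a by-product, we obtain the rate that holds without CCF's condition on the estimated parameter space, and an example in which that rate is attained.

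The identification proof should be compared with known proofs of the Lax--Milgram theorem. \citet{CM} review the textbook proofs in order to select the most elementary one. Their choice has four ingredients: the projection theorem, the Riesz representation theorem, the representation of a bilinear form by an operator, and the contraction mapping theorem. Other proofs replace the last by a closed range argument, pass to a weak limit of Galerkin solutions, or solve a variational inequality through the convex Knaster--Kuratowski--Mazurkiewicz (KKM) principle \citep{GL,BEM}. Our proof uses none of these results, and the whole of it is only a little longer than the usual proof of the projection theorem. This is the sense in which it is simpler; with the four ingredients granted, the textbook proof is also brief. Both of our steps have classical sources. Finite dimensional solvability is the starting point of the Galerkin method; see, e.g., \citet{HW}. The shrinking sets come from the elementary proof that bounded closed convex sets with the finite intersection property have a common point, as in \citet{GL}, the closest earlier work that we know. Applying that device to the solution sets of the equations themselves lets a nonsingular matrix take the place of the KKM principle.

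The rate proof belongs to the literature on M-estimation. Basic inequalities and sums over dyadic shells are standard there \citep{vdG,VW}, and the idea of controlling the empirical process relative to the size of the error, at all scales at once, appears in \citet{KP} and \citet{GK}. We retain one such sum, since the hypotheses are stated shell by shell. The saving lies in the deterministic part of the argument, which makes up most of CCF's proofs. Treatments based on concentration inequalities \citep{FS,vdL} also allow for nuisance parameters, but they use boundedness or tail conditions that are not available here.

A few conventions are used throughout. We write $a\lesssim b$ if $a\le cb$ for a constant $c>0$ that depends on neither the sample, its size $n$, nor the scale parameters $\delta$ and $M$ below. Spaces are real, and $\mathrm{lin}$ denotes the linear span. A continuous multilinear form is bounded by a constant times the product of the (semi)norms of its arguments. We set $Pf\equiv E[f(X)]$ and $\mathbb P_nf\equiv n^{-1}\sum_{i=1}^nf(X_i)$, where $P$ holds any estimators inside $f$ fixed. The supremum of an empty set of nonnegative numbers is zero. Probabilities and expectations are outer ones where measurability is in doubt.

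Section \ref{Sec: Setup} recalls the model, Section \ref{Sec: Theory} states and discusses the theorems, and Section \ref{Sec: Conclusion} offers closing comments. Complete proofs are in the appendix.

\section{The Setup and an Example}\label{Sec: Setup}

A parameter $\theta_0$ solves $E[g(X,\theta_0,\gamma_0)]=0$ for an observable $X$ and a known function $g$. Each moment has its own representer, so we take $g$ to be scalar. The first step satisfies $\gamma_0\in\Gamma\subset\Gamma^\dag\subset\mathbf H$. Here $\mathbf H$ is a vector space, $\Gamma^\dag$ is a convex set on which $g(X,\theta_0,\cdot)$ is defined, and the arbitrary subset $\Gamma$ encodes shape constraints. Given a first step influence function $\phi$, one seeks an $\alpha$ that makes the corrected moment locally insensitive to the first step:
\begin{align}\label{Eqn: orth}
\frac{\mathrm d}{\mathrm dt}E[g(X,\theta_0,\gamma_0+t\delta)+\phi(X,\theta_0,\gamma_0+t\delta,\alpha)]\Big|_{t=0+}=0\quad\text{for all }\delta\in\Gamma-\gamma_0~.
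\end{align}

\begin{ex}[Instrumental variables]\label{Ex: IV}
In a leading example of CCF, $E[Y-\gamma_0(Z)|W]=0$ and $\phi(X,\theta,\gamma,\alpha)=\alpha(W)\{Y-\gamma(Z)\}$. The contribution of $\phi$ to \eqref{Eqn: orth} is $-E[\alpha(W)E[\delta(Z)|W]]$. A direction $\delta$ thus enters through the operator $\delta\mapsto E[\delta(Z)|W]$, which is the identity if $W=Z$ and in general has to be estimated. \qed
\end{ex}

\section{The General Results}\label{Sec: Theory}

We treat identification in Section \ref{Sec: ID} and estimation in Section \ref{Sec: RR}. To ease comparison, assumptions and theorems carry the same numbers as in CCF.

\subsection{Identification and Characterization}\label{Sec: ID}

Let $\mathbf A$ be a Hilbert space with norm $\|\cdot\|$, and put $\mathbf H_0\equiv\mathrm{lin}(\Gamma-\gamma_0)$. The first assumption describes the two derivatives in \eqref{Eqn: orth}.

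\begin{ass}\label{Ass: ID}
There are a linear map $\Pi_0\colon\mathbf H_0\to\mathbf A$ and, on the closure $\mathbf A_0$ of its range, a continuous linear form $\Psi_0$ and a continuous bilinear form $\Upsilon_0$ such that, for all $\delta\in\Gamma-\gamma_0$ and $\alpha\in\mathbf A_0$,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}E[g(X,\theta_0,\gamma_0+t\delta)]\Big|_{t=0+}&=\Psi_0(\Pi_0\delta)~,\\
\frac{\mathrm d}{\mathrm dt}E[\phi(X,\theta_0,\gamma_0+t\delta,\alpha)]\Big|_{t=0+}&=\Upsilon_0(\alpha,\Pi_0\delta)~.
\end{align*}
\end{ass}

In Example \ref{Ex: IV}, $\Pi_0$ is the conditional expectation operator and $\Upsilon_0(a,b)=-E[a(W)b(W)]$. In general, the vectors $\Pi_0\delta$ with $\delta\in\Gamma-\gamma_0$ span a dense subspace of $\mathbf A_0$. By linearity and continuity, $\alpha\in\mathbf A_0$ therefore satisfies \eqref{Eqn: orth} if and only if
\begin{align}\label{Eqn: system}
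\Psi_0(b)+\Upsilon_0(\alpha,b)=0\quad\text{for all }b\in\mathbf A_0~.
\end{align}
Call $\Upsilon_0$ coercive if there is a $\varkappa>0$ with $|\Upsilon_0(a,a)|\ge\varkappa\|a\|^2$ for all $a\in\mathbf A_0$.

\begin{thm}\label{Thm: ID}
Let Assumption \ref{Ass: ID} hold with $\Upsilon_0$ coercive. Then \eqref{Eqn: orth} has exactly one solution $\alpha_0$ in $\mathbf A_0$.
\end{thm}

The form need not be symmetric and the space need not be separable. The proof makes no case distinction on the sign of $\Upsilon_0$ and involves no step size or continuity constant of $\Upsilon_0$. Symmetry and sign enter only in the next result.

\begin{thm}\label{Thm: Char}
Let Assumption \ref{Ass: ID} hold with $\Upsilon_0$ coercive and symmetric, and let $\Upsilon_0(a,a)\ge0$ (resp.\ $\le0$) for all $a\in\mathbf A_0$. Then an element of $\mathbf A_0$ is the unique solution of \eqref{Eqn: orth} in $\mathbf A_0$ if and only if it is the unique minimizer (resp.\ maximizer) over $\mathbf A_0$ of
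\[
\mathfrak C_0(\alpha)\equiv\tfrac12\Upsilon_0(\alpha,\alpha)+\Psi_0(\alpha)~.
\]
\end{thm}

\subsection{Riesz Regression}\label{Sec: RR}

For estimation, $\Upsilon_0$ and $\Psi_0$ are taken to be expectations that are defined on all of $\mathbf A$. They may depend on a nuisance parameter $\nu_0$ in a vector space $\mathbf B$ with seminorm $\|\cdot\|_{\mathbf B}$.

\begin{ass}\label{Ass: pop}
For some functions $l(X,a,b,\nu)$ and $h(X,a,\nu)$: (i) $Pl$ is a continuous trilinear form on $\mathbf A\times\mathbf A\times\mathbf B$, symmetric in its first two arguments, and $\Upsilon_0=Pl(\cdot,\cdot,\nu_0)$; (ii) $Ph$ is a continuous bilinear form on $\mathbf A\times\mathbf B$, and $\Psi_0=Ph(\cdot,\nu_0)$; (iii) there is a $\varkappa>0$ with $\Upsilon_0(a,a)\le-\varkappa\|a\|^2$ for all $a\in\mathbf A$.
\end{ass}

As before, $\alpha_0\in\mathbf A_0$ is the solution of \eqref{Eqn: system}. Set $f(X,\alpha,\nu)\equiv l(X,\alpha,\alpha,\nu)/2+h(X,\alpha,\nu)$, so that $\mathfrak C_0=Pf(\cdot,\nu_0)$. Fix a sieve $\Delta\Gamma_n\subset\mathbf H_0$ with image $\mathbf A_{0,n}\equiv\Pi_0(\Delta\Gamma_n)$, a penalty $J_n\ge0$ with weight $\lambda_n\ge0$, numbers $\delta_n>0$ and $\varrho_n\ge1$, and an estimator $\hat\nu_n$ with values in a set $\mathbf B_n\subset\mathbf B$. When $\Pi_0$ is known, the Riesz regression estimator is any $\hat\alpha_n\in\mathbf A_{0,n}$ with
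\begin{align}\label{Eqn: est1}
\mathbb P_nf(\hat\alpha_n,\hat\nu_n)-\lambda_nJ_n(\hat\alpha_n)\ge\sup_{\alpha\in\mathbf A_{0,n}}\{\mathbb P_nf(\alpha,\hat\nu_n)-\lambda_nJ_n(\alpha)\}-O_p(\delta_n^2)~.
\end{align}
Sampling noise is measured around a point $\alpha_{0,n}\equiv\Pi_0\eta_{0,n}$ with $\eta_{0,n}\in\Delta\Gamma_n$. For $\delta>0$, let $V_n(\delta)$ be the supremum of $|(\mathbb P_n-P)\{f(\alpha,\nu)-f(\alpha_{0,n},\nu)\}|$ over the shell of pairs $(\alpha,\nu)\in\mathbf A_{0,n}\times\mathbf B_n$ with
\[
\delta/2\le\|\alpha-\alpha_{0,n}\|+\{\lambda_nJ_n(\alpha)\}^{1/2}\le\delta~,\qquad\varrho_n\|\nu-\nu_0\|_{\mathbf B}\le\delta~.
\]

\begin{ass}\label{Ass: sieve}
(i) $\|\eta\|_{\mathbf H}\le\varrho_n$ for all $\eta\in\Delta\Gamma_n$, where $\|\cdot\|_{\mathbf H}$ is a seminorm under which $\Pi_0$ is continuous; (ii) $\|\alpha_{0,n}-\alpha_0\|=O(\delta_n)$ and $\delta_n\to0$; (iii) $\lambda_nJ_n(\alpha_{0,n})=O(\delta_n^2)$; (iv) $\sqrt nE[V_n(\delta)]\lesssim\omega_n(\delta)$ for all $\delta>0$, where $\omega_n(\delta)/\delta^\varsigma$ is nonincreasing in $\delta$ for some $\varsigma<2$; (v) $\omega_n(\delta_n)\le\sqrt n\delta_n^2$.
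\end{ass}

\begin{ass}\label{Ass: sample}
(i) $X_1,\ldots,X_n$ are independent copies of $X$; (ii) $\|\hat\nu_n-\nu_0\|_{\mathbf B}=o_p(1)$.
\end{ass}

Assumption \ref{Ass: sieve} makes $\delta_n$ large enough to absorb approximation error, penalization, and noise. Neither the sieve nor the penalty has to be convex, and $\hat\nu_n$ may be computed from the same sample as $\hat\alpha_n$.

\begin{thm}\label{Thm: rate1}
Under Assumptions \ref{Ass: pop}, \ref{Ass: sieve}, and \ref{Ass: sample}, any $\hat\alpha_n\in\mathbf A_{0,n}$ obeying \eqref{Eqn: est1} satisfies
\[
\|\hat\alpha_n-\alpha_0\|=O_p(\delta_n+\varrho_n\|\hat\nu_n-\nu_0\|_{\mathbf B})~.
\]
\end{thm}

When $\Pi_0$ is unknown, it is replaced by an estimator $\hat\Pi_n$ with values in a set $\mathbf D_n$ of linear maps from $\mathbf H_0$ to $\mathbf A$. Its error is measured by $\|\Pi\|_{op,n}\equiv\sup\{\|\Pi\eta\|\colon\eta\in\Delta\Gamma_n,\|\eta\|_{\mathbf H}\le1\}$. The penalty becomes a function $\bar J_n\ge0$ of $\eta$, and $J_n(\alpha_{0,n})$ in Assumption \ref{Ass: sieve}(iii) stands for $\bar J_n(\eta_{0,n})$. The estimator is now $\hat\alpha_n\equiv\hat\Pi_n\hat\eta_n$, where $\hat\eta_n\in\Delta\Gamma_n$ and
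\begin{align}\label{Eqn: est2}
\mathbb P_nf(\hat\alpha_n,\hat\nu_n)-\lambda_n\bar J_n(\hat\eta_n)\ge\sup_{\eta\in\Delta\Gamma_n}\{\mathbb P_nf(\hat\Pi_n\eta,\hat\nu_n)-\lambda_n\bar J_n(\eta)\}-O_p(\delta_n^2)~.
\end{align}
Let $\bar V_n(\delta)$ be the supremum of $|(\mathbb P_n-P)\{f(\Pi\eta,\nu)-f(\Pi\eta_{0,n},\nu)\}|$ over the shell of triples $(\eta,\nu,\Pi)\in\Delta\Gamma_n\times\mathbf B_n\times\mathbf D_n$ with
\begin{gather*}
\delta/2\le\|\Pi\eta-\Pi\eta_{0,n}\|+\{\lambda_n\bar J_n(\eta)\}^{1/2}\le\delta~,\\
\varrho_n\max\{\|\nu-\nu_0\|_{\mathbf B},\|\Pi-\Pi_0\|_{op,n}\}\le\delta~.
\end{gather*}

\begin{ass}\label{Ass: Pi}
(i) $t\Delta\Gamma_n\subset\Delta\Gamma_n$ for $0<t\le1$; (ii) $\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}=o_p(1)$; (iii) Assumptions \ref{Ass: sieve}(iv)(v) hold with $\bar V_n$ in place of $V_n$; (iv) either $\hat\Pi_n(\Delta\Gamma_n)\subset\mathbf A_0$ with probability tending to one, or there are $\tau>1$ and $\epsilon>0$ such that $\mathfrak C_0(\alpha)-\mathfrak C_0(\alpha_0)\lesssim\|\alpha-\alpha_0\|^\tau$ for all $\alpha\in\mathbf A$ within distance $\epsilon$ of $\mathbf A_0$.
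\end{ass}

Assumption \ref{Ass: Pi}(iv) concerns the derivative of $\mathfrak C_0$ at $\alpha_0$, namely the functional
\[
L_0(b)\equiv\Psi_0(b)+\Upsilon_0(\alpha_0,b)~,\qquad b\in\mathbf A~.
\]
By \eqref{Eqn: system}, $L_0$ vanishes on $\mathbf A_0$. The only use of the assumption is to make $L_0$ vanish on the estimated sieve too.

\begin{thm}\label{Thm: rate2}
Under Assumptions \ref{Ass: pop}, \ref{Ass: sieve}(i)(ii)(iii), \ref{Ass: sample}, and \ref{Ass: Pi}, any $\hat\alpha_n=\hat\Pi_n\hat\eta_n$ obeying \eqref{Eqn: est2} satisfies
\[
\|\hat\alpha_n-\alpha_0\|=O_p(\delta_n+\varrho_n\|\hat\nu_n-\nu_0\|_{\mathbf B}+\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n})~.
\]
\end{thm}

The proof expands $Pf(\cdot,\hat\nu_n)$ around the random point $\hat\Pi_n\eta_{0,n}$. This point is a competitor in \eqref{Eqn: est2}, it is the center of the shells, and the slope of the criterion there is at most of the order of the claimed rate. Hence no recentering is needed, and an estimated $\Pi_0$ is no harder to handle than a known one.

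\begin{rem}
The proofs do not use the continuity of $\Pi_0$, the condition $\delta_n\to0$, Assumption \ref{Ass: sample}(i), or Assumption \ref{Ass: Pi}(ii). We list them to match CCF. The proof of Theorem \ref{Thm: rate1} does not use Assumption \ref{Ass: sieve}(i) at all. In that theorem the sieve may thus be unbounded, and $\varrho_n\ge1$ may be any sequence for which Assumptions \ref{Ass: sieve}(iv)(v) hold. \qed
\end{rem}

Since $L_0$ appears in only one term of the expansion, the same proof tells us what happens without Assumption \ref{Ass: Pi}(iv). Let $\|L_0\|_{op}$ be the norm of $L_0$ on $\mathbf A$.

\begin{pro}\label{Pro: extra}
If Assumption \ref{Ass: Pi}(iv) is omitted, then Theorem \ref{Thm: rate2} holds with the term $\{\|L_0\|_{op}\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}\}^{1/2}$ added to the rate. There is a model in which this term dominates the others and gives the exact order of $\|\hat\alpha_n-\alpha_0\|$.
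\end{pro}

\section{Conclusion}\label{Sec: Conclusion}

The identification and estimation theory of CCF rests on two quadratic identities. The parallelogram law turns solutions of finitely many orthogonality conditions into a solution of all of them. The exact expansion of the criterion gives the extremal characterization when centered at $\alpha_0$, and the convergence rates when centered in the estimated sieve. What remains specific to an application is the verification of the approximation and modulus conditions.

\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}

\noindent{\sc Proof of Theorem \ref{Thm: ID}:} The difference $d$ of two solutions of \eqref{Eqn: system} satisfies $\Upsilon_0(d,d)=0$, so $d=0$ by coercivity. For existence, let $F$ range over the finite dimensional subspaces of $\mathbf A_0$ and define
\[
K(F)\equiv\{a\in\mathbf A_0\colon\Psi_0(b)+\Upsilon_0(a,b)=0\text{ for all }b\in F\}~.
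\]
This set is closed and convex, and it shrinks as $F$ grows. Restricting the unknown $a$ to $F$ gives a square linear system, which is nonsingular by the uniqueness argument just given. Its solution satisfies $\varkappa\|a\|^2\le|\Upsilon_0(a,a)|=|\Psi_0(a)|\le\|\Psi_0\|_{op}\|a\|$. Hence
\begin{align}\label{Eqn: s}
s\equiv\sup_F\inf_{a\in K(F)}\|a\|^2\le\|\Psi_0\|_{op}^2/\varkappa^2<\infty~.
\end{align}

For each $k\ge1$, choose $F_k$ for which the infimum in \eqref{Eqn: s} is at least $s-1/k$. Replacing $F_k$ by $F_1+\cdots+F_k$, we may assume that the $F_k$ increase. The sets $S_k\equiv\{a\in K(F_k)\colon\|a\|^2\le s+1/k\}$ are then nonempty, closed, and decreasing. If $a,a'\in S_k$, their midpoint lies in $K(F_k)$, so the parallelogram law gives
\begin{align}
\|a-a'\|^2=2\|a\|^2+2\|a'\|^2-4\Big\|\frac{a+a'}{2}\Big\|^2\le4\Big(s+\frac1k\Big)-4\Big(s-\frac1k\Big)=\frac8k~.
\end{align}
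Since $\mathbf A_0$ is complete, the $S_k$ have a common point $\alpha_0$.

Now fix $b\in\mathbf A_0$. By \eqref{Eqn: s}, there is $a_k\in K(F_k+\mathbf Rb)$ with $\|a_k\|^2\le s+1/k$. Then $a_k\in S_k$, so $a_k\to\alpha_0$. Passing to the limit in $\Psi_0(b)+\Upsilon_0(a_k,b)=0$ shows that $\alpha_0$ solves \eqref{Eqn: system}. \qed

\medskip
\noindent{\sc Proof of Theorem \ref{Thm: Char}:} Let $\alpha_0$ be given by Theorem \ref{Thm: ID}. By symmetry and \eqref{Eqn: system}, $\mathfrak C_0(\alpha_0+b)-\mathfrak C_0(\alpha_0)=\Upsilon_0(b,b)/2$ for all $b\in\mathbf A_0$. For $b\ne0$ this is strictly positive (resp.\ negative) by coercivity. The set of optimizers and the set of solutions of \eqref{Eqn: orth} thus both equal $\{\alpha_0\}$. \qed

\medskip
\noindent{\sc Proofs of Theorems \ref{Thm: rate1} and \ref{Thm: rate2}:} For Theorem \ref{Thm: rate2}, define
\begin{gather*}
\tilde\alpha\equiv\hat\Pi_n\eta_{0,n}~,\quad u\equiv\hat\alpha_n-\tilde\alpha~,\quad p\equiv\lambda_n\bar J_n(\hat\eta_n)~,\quad r\equiv\|u\|+\sqrt p~,\\
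e\equiv\delta_n+\varrho_n\|\hat\nu_n-\nu_0\|_{\mathbf B}+\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}~.
\end{gather*}
For Theorem \ref{Thm: rate1}, use the same definitions with $\hat\Pi_n=\Pi_0$ and $p\equiv\lambda_nJ_n(\hat\alpha_n)$, and read $V_n$ for $\bar V_n$ below. For $\eta\in\Delta\Gamma_n$ we have
\begin{align}\label{Eqn: op}
\|(\hat\Pi_n-\Pi_0)\eta\|\le\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}~.
\end{align}
This is trivial if $\hat\Pi_n=\Pi_0$. Otherwise it holds because, by Assumptions \ref{Ass: sieve}(i) and \ref{Ass: Pi}(i), $\eta/\varrho_n$ lies in $\Delta\Gamma_n$ and has seminorm at most one. With Assumption \ref{Ass: sieve}(ii), it follows that $\|\tilde\alpha-\alpha_0\|\lesssim e$. It therefore suffices to prove $r=O_p(e)$.

First, $L_0(u)=0$ with probability tending to one. In Theorem \ref{Thm: rate1}, and under the first alternative of Assumption \ref{Ass: Pi}(iv), the reason is that $u\in\mathbf A_0$ with such probability. Under the second alternative we differentiate, as CCF do. For any $b\in\mathbf A$ and all small $|t|$,
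\[
tL_0(b)+\tfrac12t^2\Upsilon_0(b,b)=\mathfrak C_0(\alpha_0+tb)-\mathfrak C_0(\alpha_0)\lesssim|t|^\tau\|b\|^\tau~.
\]
Dividing by $|t|$ and letting $t\to0$ from each side gives $L_0(b)=0$. By Assumptions \ref{Ass: pop} and \ref{Ass: sample}(ii), there are consequently events $\mathcal E_n$ with $P(\mathcal E_n^c)\to0$ on which $L_0(u)=0$, $\|\hat\nu_n\|_{\mathbf B}\le\|\nu_0\|_{\mathbf B}+1$, and $Pl(u,u,\hat\nu_n)\le-\varkappa\|u\|^2/2$.

Next, expand around $\tilde\alpha$. On $\mathcal E_n$, Assumption \ref{Ass: pop} gives, for a constant $C$,
\begin{align}\label{Eqn: expand}
Pf(\hat\alpha_n,\hat\nu_n)-Pf(\tilde\alpha,\hat\nu_n)&=\tfrac12Pl(u,u,\hat\nu_n)+L_0(u)+Pl(\tilde\alpha-\alpha_0,u,\hat\nu_n)\notag\\
&\quad+Pl(\alpha_0,u,\hat\nu_n-\nu_0)+Ph(u,\hat\nu_n-\nu_0)\notag\\
&\le-\tfrac{\varkappa}{4}\|u\|^2+Ce\|u\|~.
\end{align}
Since $\tilde\alpha$ is a competitor in \eqref{Eqn: est1} or \eqref{Eqn: est2}, we also have $\mathbb P_nf(\hat\alpha_n,\hat\nu_n)-\mathbb P_nf(\tilde\alpha,\hat\nu_n)\ge p-R_n$. Here $R_n\ge0$ is the optimization error plus the competitor's penalty, so $R_n=O_p(\delta_n^2)$ by Assumption \ref{Ass: sieve}(iii). Subtracting \eqref{Eqn: expand} and using $r^2\le2\|u\|^2+2p$, we obtain on $\mathcal E_n$ that
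\begin{align}\label{Eqn: basic}
r^2\lesssim er+R_n+|(\mathbb P_n-P)\{f(\hat\alpha_n,\hat\nu_n)-f(\tilde\alpha,\hat\nu_n)\}|~.
\end{align}

Finally, let $M$ be a positive integer, and suppose that $\mathcal E_n$ occurs and $r>2^Me$. Then $2^{j-1}\delta_n<r\le2^j\delta_n$ for some integer $j>M$. As $e\le2^j\delta_n$ too, the estimators lie in the shell with $\delta=2^j\delta_n$. The last term of \eqref{Eqn: basic} is thus at most $\bar V_n(2^j\delta_n)$. Dividing \eqref{Eqn: basic} by $r^2$ yields, for a constant $c>0$,
\begin{align}\label{Eqn: divide}
3c\le2^{-M}+4^{-M}\frac{R_n}{\delta_n^2}+T_{n,M}~,\qquad T_{n,M}\equiv\sum_{j>M}\frac{\bar V_n(2^j\delta_n)}{4^j\delta_n^2}~.
\end{align}
The modulus conditions, Assumptions \ref{Ass: sieve}(iv)(v) or \ref{Ass: Pi}(iii), give $E[\bar V_n(2^j\delta_n)]\lesssim2^{j\varsigma}\delta_n^2$. Once $2^{-M}\le c$, inequality \eqref{Eqn: divide} forces one of its last two terms to be at least $c$. By Markov's inequality for $T_{n,M}$,
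\begin{align}
P(r>2^Me)\lesssim P(\mathcal E_n^c)+P(R_n\ge c4^M\delta_n^2)+\sum_{j>M}2^{-(2-\varsigma)j}~.
\end{align}
Since $\varsigma<2$, letting $n\to\infty$ and then $M\to\infty$ proves $r=O_p(e)$. \qed

\medskip
\noindent{\sc Proof of Proposition \ref{Pro: extra}:} Add the new term to $e$, and drop the requirement $L_0(u)=0$ from $\mathcal E_n$. Since $L_0$ vanishes on the range of $\Pi_0$, result \eqref{Eqn: op} gives
\[
|L_0(u)|=|L_0((\hat\Pi_n-\Pi_0)(\hat\eta_n-\eta_{0,n}))|\le2\|L_0\|_{op}\varrho_n\|\hat\Pi_n-\Pi_0\|_{op,n}\le2e^2~.
\]
The right side of \eqref{Eqn: basic} thus gains a term $e^2$. This term is at most $er$ when $r>2^Me$, so the rest of the proof is unchanged.

For the example, let $\mathbf H_0=\mathbf R^2$ with the maximum norm, $\mathbf A=\mathbf R^2$ with the Euclidean norm, and $\mathbf B=\mathbf R$ with $\hat\nu_n=\nu_0=1$. Take $l(X,a,b,\nu)=-\nu a^\intercal b$, $h(X,a,\nu)=\nu a_2$, and
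\[
\Pi_0\eta=(\eta_1,0)~,\quad\hat\Pi_n\eta=(\eta_1,n^{-2}\eta_2)~,\quad\Delta\Gamma_n=\{t(n^{-1},1)\colon0\le t\le1\}~.
\]
Then $\alpha_0=0$, $\|L_0\|_{op}=1$, $\|\hat\Pi_n-\Pi_0\|_{op,n}=n^{-2}$, and $\bar V_n=0$. All hypotheses of Theorem \ref{Thm: rate2} except Assumption \ref{Ass: Pi}(iv) hold with $\eta_{0,n}=0$, $\lambda_n=0$, $\varrho_n=1$, and $\delta_n=n^{-2}$. The criterion along the sieve is $tn^{-2}-t^2(n^{-2}+n^{-4})/2$, which is maximized at $t=1/(1+n^{-2})$. The exact maximizer therefore has $\|\hat\alpha_n-\alpha_0\|=(n^2+1)^{-1/2}$. The added term equals $n^{-1}$, while the other terms sum to $2n^{-2}$. \qed

\end{document}
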